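# A Short Proof of Finality for Iterated Open Games without State or Coutility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open games are a compositional model of economic games. Ghani, Kupke, Lambert and Nordvall Forsberg showed that, among open games with a single state and identity coutility, the infinite iteration of a game is a final coalgebra. This paper gives a short, self-contained proof of their theorem under the same hypotheses. We write down the equilibria explicitly, as the strategies that pass a one-round test after every finite history, and check the universal property by induction. Their agreement with the greatest fixpoint in the original definition is then an instance of that property. No bisimulation or fixpoint theorem is used.

## 1. Introduction

An infinitely repeated game, such as the Iterated Prisoners' Dilemma, consists of one round followed by a copy of itself. In what sense does this description determine the game? Ghani et al. (2017) gave an answer for open games with a single state and identity coutility. Their main result says that the infinite iteration $\mathcal G_\omega$ of such a game $\mathcal G$ is the final coalgebra of the functor which prefixes one round of $\mathcal G$. It is Theorem 16 of the arXiv version, whose numbering we follow.

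Their proof is coinductive. It builds strategies and moves from two known final coalgebras, obtains the equilibria from the Knaster–Tarski theorem, and compares plays by a bisimulation. It then forms the image of the equilibria of an arbitrary coalgebra and shows that this image is a post-fixpoint. We simplify the argument in three ways:

- We give a formula for the equilibria. To see that an equilibrium of a coalgebra is sent to one of these, we follow it along a finite history inside that coalgebra. This removes the image predicate and the post-fixpoint calculation (their Definition 12 and Lemma 15).
- We prove finality first, and deduce that our formula gives the greatest fixpoint. This removes the lattice theory and its coinduction principle (their Lemma 9).
- We observe that the two plays to be compared satisfy the same recursion. This removes the bisimulation and its verification (the proof of their Lemma 11).

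**Related Work.** Open games are due to Ghani et al. (2016). The theorem, and the only earlier proof of it known to us, are due to Ghani et al. (2017). From that proof we keep the coalgebra structure, the two comparison maps, and the factorisation of a utility function in their Lemma 14. We prove everything we use.

The formulas for the comparison maps, and the method of proving maps equal by uniqueness of solutions, are standard in coalgebra (Rutten, 2000). Testing one round after each history is the idea behind the one-shot deviation principle (Fudenberg and Tirole, 1991, Chapter 4). For infinite game trees, Abramsky and Winschel (2017) express their equilibria as a local condition holding at every node, and Capucci et al. (2023) relate such *unimprovability* to subgame perfection. Our formula is the counterpart for iterated open games.

There are also general results on lifting final coalgebras to categories of predicates; see Hermida and Jacobs (1998) and de Lacroix et al. (2023, Section 8). That route still requires finality for strategies and plays, as well as a fibration and a lifting theorem. We need neither of the last two.

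**Structure of the paper.** Section 2 recalls the category of games and the functor. Section 3 describes the iterated game and proves it final. Section 4 comments on the resulting description of equilibria.

## 2. Preliminaries

Fix a set $R$ of utilities. The category $2\mathsf{Open}_R$ of Ghani et al. (2017) has as objects the open games $(\mathbf 1,R)\to(Y,R)$, for any set $Y$, whose coutility function returns the utility unchanged. State and coutility then carry no information, so we omit them.

**Definition 1.** A *game* $\mathcal H$ consists of a set $\Sigma_{\mathcal H}$ of strategies, a set $Y_{\mathcal H}$ of moves, and play and equilibrium functions
$$P_{\mathcal H}:\Sigma_{\mathcal H}\to Y_{\mathcal H},\qquad E_{\mathcal H}:(Y_{\mathcal H}\to R)\to\mathcal P\Sigma_{\mathcal H}.$$
A *morphism* $\mathcal H\to\mathcal K$ is a pair of functions $a:\Sigma_{\mathcal H}\to\Sigma_{\mathcal K}$ and $b:Y_{\mathcal H}\to Y_{\mathcal K}$ which

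1. *preserves plays*: $b\circ P_{\mathcal H}=P_{\mathcal K}\circ a$, and
2. *preserves equilibria*: for all $k:Y_{\mathcal K}\to R$, if $s\in E_{\mathcal H}(k\circ b)$ then $a(s)\in E_{\mathcal K}(k)$.

Morphisms compose componentwise. For the rest of the paper, fix an arbitrary game $\mathcal G=(\Sigma,Y,P,E)$.

**Definition 2.** For a game $\mathcal H$, the game $F_{\mathcal G}\mathcal H$ has strategies $\Sigma\times(Y\to\Sigma_{\mathcal H})$ and moves $Y\times Y_{\mathcal H}$. The play of $(\rho,f)$ is $(P\rho,\,P_{\mathcal H}(f(P\rho)))$, and $(\rho,f)$ is an equilibrium for $k:Y\times Y_{\mathcal H}\to R$ if and only if
$$\rho\in E\big(\lambda y.\,k(y,P_{\mathcal H}(fy))\big)\quad\text{and}\quad fy\in E_{\mathcal H}\big(\lambda z.\,k(y,z)\big)\ \text{ for all }y\in Y.\tag{1}$$
For a pair of functions $(a,b)$, the pair $F_{\mathcal G}(a,b)$ acts by $(\rho,f)\mapsto(\rho,a\circ f)$ and $(y,z)\mapsto(y,bz)$.

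This is the functor $\mathcal H\mapsto(Y\to\mathcal H)\circ\mathcal G$ of Ghani et al. (2017), written out. Their composition asks for the second clause of (1) at every state that $\mathcal G$ can produce. This makes no difference, since the clause does not mention the state and $P\rho$ is one such state.

If $(a,b)$ is a morphism, so is $F_{\mathcal G}(a,b)$. Indeed, condition 1 gives preservation of plays and transfers the first clause of (1), while condition 2 transfers the second. Identities and composites are clearly preserved.

A *coalgebra* is a game $\mathcal H$ with a morphism $\gamma=(\gamma_\Sigma,\gamma_Y):\mathcal H\to F_{\mathcal G}\mathcal H$. A coalgebra $(\mathcal K,\alpha)$ is *final* if for every coalgebra $(\mathcal H,\gamma)$ there is exactly one morphism $h:\mathcal H\to\mathcal K$ with $\alpha\circ h=F_{\mathcal G}h\circ\gamma$.

## 3. Finality of the iterated game

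### 3.1. Description of the iterated game

Write $Y^*$ for the set of finite words over $Y$, which we call *histories*, and $\epsilon$ for the empty word. Write $Y^\omega$ for the set of streams over $Y$, and $y::\tau$ for the stream with head $y$ and tail $\tau$. For a history $w$ and a function $f$ on $Y^*$ or $Y^\omega$, put
$$f\cdot w:=\lambda x.\,f(wx).$$
Then $f\cdot\epsilon=f$ and $(f\cdot v)\cdot w=f\cdot(vw)$. We begin with the familiar universal property of streams.

**Lemma 3.** *Given functions $o:X\to Y$ and $t:X\to X$, exactly one $f:X\to Y^\omega$ satisfies $f(x)=o(x)::f(t(x))$ for all $x\in X$.*

*Proof.* The equation says that $f(x)_0=o(x)$ and $f(x)_{n+1}=f(t(x))_n$, which is a definition by recursion on $n$. ∎

**Definition 4.** The strategies of the iterated game are the functions $\sigma:Y^*\to\Sigma$, and its moves are the streams in $Y^\omega$. Its play function is given, through Lemma 3, by
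$$P_\omega(\sigma)=y::P_\omega(\sigma\cdot y),\qquad\text{where }y=P(\sigma(\epsilon)).\tag{2}$$
For $k:Y^\omega\to R$, let $L(\sigma,k)$ be the one-round test
$$\sigma(\epsilon)\in E\big(\lambda y.\,k(y::P_\omega(\sigma\cdot y))\big).$$
Any equilibrium function $\Gamma:(Y^\omega\to R)\to\mathcal P(Y^*\to\Sigma)$ completes these data to a game $\mathcal G_\Gamma$. Define an operator $\Phi$ on such functions by
$$\sigma\in(\Phi\Gamma)(k)\iff L(\sigma,k)\ \text{ and }\ \sigma\cdot y\in\Gamma(k\cdot y)\text{ for all }y\in Y.\tag{3}$$
The *$\omega$-iteration* $\mathcal G_\omega$ is $\mathcal G_\Gamma$, where $\Gamma$ is the greatest fixpoint of $\Phi$ under pointwise inclusion.

This is the definition of Ghani et al. (2017). We do not assume that the greatest fixpoint exists. It will turn out to be the function $U$ given by
$$\sigma\in U(k)\iff L(\sigma\cdot w,\,k\cdot w)\ \text{ for all }w\in Y^*.\tag{4}$$
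The coalgebra map $\alpha$ splits off the first round:
$$\alpha_\Sigma(\sigma)=(\sigma(\epsilon),\,\lambda y.\,\sigma\cdot y),\qquad\alpha_Y(y::\tau)=(y,\tau).$$

**Lemma 5.** *The function $U$ is a fixpoint of $\Phi$, and $(\mathcal G_\Gamma,\alpha)$ is a coalgebra for every fixpoint $\Gamma$ of $\Phi$.*

*Proof.* Separating the empty history from the histories $yw$ in (4) gives $U=\Phi U$.

Equation (2) says that $\alpha$ preserves plays. For $k:Y\times Y^\omega\to R$ we have $(k\circ\alpha_Y)(y::\tau)=k(y,\tau)$. So condition (3) for $\sigma\in(\Phi\Gamma)(k\circ\alpha_Y)$ is exactly condition (1) for $\alpha_\Sigma(\sigma)\in E_{F_{\mathcal G}\mathcal G_\Gamma}(k)$. Hence $\alpha$ preserves equilibria when $\Gamma=\Phi\Gamma$. ∎

### 3.2. Proof of finality

**Theorem 6.** *Let $\mathcal G:(\mathbf 1,R)\to(Y,R)$ be any open game with identity coutility. Then $U$ is the greatest fixpoint of $\Phi$, and $(\mathcal G_\omega,\alpha)$ is a final $F_{\mathcal G}$-coalgebra in $2\mathsf{Open}_R$.*

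*Proof.* We first show that the coalgebra $(\mathcal G_U,\alpha)$ is final. Let $(\mathcal H,\gamma)$ be any coalgebra, and write
$$\gamma_\Sigma(s)=(\mathrm{now}\,s,\ \lambda y.\,s\cdot y),\qquad\gamma_Y(z)=(\mathrm{hd}\,z,\ \mathrm{tl}\,z).$$
Extend the dot to histories by $s\cdot\epsilon=s$ and $s\cdot(yw)=(s\cdot y)\cdot w$. A pair of functions $(a,b)$ satisfies $\alpha\circ(a,b)=F_{\mathcal G}(a,b)\circ\gamma$ if and only if, for all $s$, $y$ and $z$,
$$a(s)(\epsilon)=\mathrm{now}\,s,\qquad a(s)\cdot y=a(s\cdot y),\qquad b(z)=\mathrm{hd}\,z::b(\mathrm{tl}\,z).\tag{5}$$
The first two equations define $a$ by recursion on histories, namely $a(s)(w)=\mathrm{now}(s\cdot w)$. The third defines $b$ by Lemma 3. So there is exactly one such pair, and we must check that it is a morphism $\mathcal H\to\mathcal G_U$.

*Plays.* Given $s$, let $y=P(\mathrm{now}\,s)$. Since $\gamma$ preserves plays, $\gamma_Y(P_{\mathcal H}s)=(y,P_{\mathcal H}(s\cdot y))$. By (5) and (2),
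$$b(P_{\mathcal H}s)=y::b(P_{\mathcal H}(s\cdot y)),\qquad P_\omega(a(s))=y::P_\omega(a(s\cdot y)).$$
These are the same recursion, so $b\circ P_{\mathcal H}=P_\omega\circ a$ by Lemma 3.

*Equilibria.* Let $k:Y^\omega\to R$ and suppose $s\in E_{\mathcal H}(k\circ b)$. By (5), $k\circ b=k'\circ\gamma_Y$, where $k'(y,z)=k(y::b(z))$. Since $\gamma$ preserves equilibria, $\gamma_\Sigma(s)$ is an equilibrium for $k'$. By (1), this means
$$\mathrm{now}\,s\in E\big(\lambda y.\,k(y::b(P_{\mathcal H}(s\cdot y)))\big)\quad\text{and}\quad s\cdot y\in E_{\mathcal H}\big((k\cdot y)\circ b\big)\ \text{ for all }y\in Y.$$
The first clause is $L(a(s),k)$, by preservation of plays and (5). The second says that our supposition passes from $(s,k)$ to each $(s\cdot y,k\cdot y)$. By induction it passes to each $(s\cdot w,k\cdot w)$, and so $L(a(s\cdot w),k\cdot w)$ holds for every history $w$. As $a(s\cdot w)=a(s)\cdot w$, this says $a(s)\in U(k)$. Thus $(\mathcal G_U,\alpha)$ is final.

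*The greatest fixpoint.* Let $\Gamma$ be any fixpoint of $\Phi$, and take $(\mathcal H,\gamma)=(\mathcal G_\Gamma,\alpha)$, as Lemma 5 allows. The identity functions solve (5), so they form a morphism $\mathcal G_\Gamma\to\mathcal G_U$. This says that $\Gamma(k)\subseteq U(k)$ for all $k$. Hence $U$ is the greatest fixpoint, and $\mathcal G_U=\mathcal G_\omega$. ∎

## 4. Conclusions and Future Work

For games with a single state and identity coutility, finality of the iterated game comes down to uniqueness of recursive definitions and an induction on histories. The proof also identifies the equilibria. Unfolding (4), a strategy $\sigma$ is an equilibrium of $\mathcal G_\omega$ for $k$ exactly when
$$\sigma(w)\in E\big(\lambda y.\,k(w\,y\,P_\omega(\sigma\cdot(wy)))\big)\qquad\text{for every }w\in Y^*.$$

Ghani et al. (2017) ask for a more explicit connection with subgame perfection. This formula shows that their equilibria are given by the one-shot deviation test, which for arbitrary $k$ is weaker than classical subgame perfection. The standard counterexample applies. Take $\Sigma=Y=R=\{0,1\}$, $P=\mathrm{id}$ and $E=\arg\max$, and let $k$ be $1$ on $111\cdots$ and $0$ elsewhere. Always playing $0$ passes every test, since each function supplied to $E$ is constantly $0$. Yet always playing $1$ earns more.

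We have not treated games with several states or non-trivial coutility, which also lie outside the original theorem. It would be interesting to know how far a formula like (4) extends to them.
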